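# Safety schools in large markets: how identical schools split into tiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ students who compete for $n$ identical one-seat schools. The schools share one ranking, and each student lists at most $\ell$ of them. Gimbert, Mathieu and Mauras observed, with three schools, that students gain by agreeing to treat one school as a safety choice. We determine what the best convention achieves in a large market. All results concern symmetric strategies, with $n\to\infty$ first and then $\ell$ large.

If every student knows her own score, but not the scores of others, conventions are worthless: all equilibria leave the same limiting fraction of students unmatched, about $(\ln 2)/\ell$. Suppose instead that a fixed fraction $\theta>0$ of students are tied at the bottom and ordered by a hidden common lottery. Then there is an exact equilibrium in which the schools split into $\ell$ tiers. Its unmatched fraction is $\exp(-\sqrt{2\theta\ell/3}+O(\ln\ell))$, and no equilibrium improves on this by more than a factor polynomial in $\ell$. Without incentive constraints, the optimum in this second setting is $\exp(-\sqrt{2\ell}+O(\ln\ell))$. Selfish students therefore need lists that are asymptotically $3/\theta$ times longer.

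## 1 Introduction

When a clearinghouse limits the number of applications, some students stay unmatched while some seats stay empty. This happens even if all schools are identical and there is a seat for everyone. The loss is then purely a failure of coordination, and one may hope that a convention among students can repair it.

Gimbert, Mathieu and Mauras [GMM21, Section 3.3] exhibit such a convention in their model of constrained school choice with incomplete information. With three identical schools and two applications, applying at random is an equilibrium. In a better equilibrium, everyone puts the same school last. They remark that this may make identical schools drift apart.

One safety school cannot matter in a large market, but a whole hierarchy of schools could. We ask whether students would follow such a hierarchy, and how many of them the best self-enforcing convention can match.

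The answer depends on what the weakest students know. Let $\theta$ be the fraction of students who are tied at the bottom and ordered by a hidden common lottery. The example of [GMM21] has $\theta=0$. The table gives the unmatched fraction for symmetric strategies in a balanced market of identical one-seat schools. Here $\theta$ is fixed, $n\to\infty$, and then $\ell\to\infty$.

| | best strategy | best equilibrium | worst equilibrium |
|---|---|---|---|
| $\theta=0$ | $e^{-\ell+O(\ln\ell)}$ | $\sim(\ln2)/\ell$ | $\sim(\ln2)/\ell$ |
| $0<\theta\le1$ | $e^{-\sqrt{2\ell}+O(\ln\ell)}$ | $e^{-\sqrt{2\theta\ell/3}+O(\ln\ell)}$ | $\Theta(1/\ell)$ |

Section 2 defines the game. Section 3 gives examples and treats the worst equilibrium (Theorem 1). In Section 4 we construct a tiered equilibrium for $\theta>0$ and bound its loss (Theorems 2 and 3). In Section 5 we prove that students who know their scores fill almost all schools at the same pace, in every equilibrium (Theorem 4). Section 6 computes the optimum without incentives (Theorems 5 and 6). Section 7 gives the matching lower bound for all symmetric equilibria, tiered or not (Theorem 7).

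**Related work.** Beyhaghi, Saban and Tardos [BST17] study equilibria with short lists when two tiers of different quality are given in advance. Arnosti [Arn23] computes large-market outcomes of lotteries when lists are exogenous. Our formula for uniform lists is a standard limit of that kind, and we do not claim it as new. Naghizadeh and Wang [NW26] compare hidden, revealed and partly revealed lotteries. They prove that with one application all symmetric equilibria of the hidden lottery have the same match rate, and they study longer lists by simulation. Theorems 1–3 show that this invariance fails for long lists.

Ali and Shorrer [AS25] show that correlated admissions lead a single applicant to diversify between more and less selective schools. The same motive sustains our equilibrium, where selectivity is endogenous. In the labor market of Galenianos and Kircher [GK09], identical firms post as many wage levels as workers have applications, and workers apply once to each level. Our tiers need no difference in wages or values.

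Serial dictatorship with identical schools is also greedy insertion into a hash table. Tiered lists are the multilevel tables of Broder and Karlin [BK90]; see also [FPSS05], and [KHK09] for their fluid limit and for lower bounds on overflow. Farach-Colton, Krapivin and Kuszmaul [FKK24] prove that the optimal worst-case expected number of probes in greedy hashing at load $1-\delta$ is $\Theta(\log^2(1/\delta))$. The order $\sqrt\ell$ in Theorem 5 is the counterpart of their result, and Theorem 6 borrows the moving batches of their elastic hashing. Keys have no incentives in these works. Our contribution is the equilibrium analysis, together with the leading constants for bounded lists.

**Takeaway message.** In this market, knowledge of scores helps students who follow instructions, but it prevents selfish students from coordinating. Hiding the order within any fixed bottom fraction $\theta$ restores coordination. The quota with which some equilibrium reaches a small loss $\delta$ falls from about $(\ln2)/\delta$ to about $\frac{3}{2\theta}\ln^2(1/\delta)$. This comparison is asymptotic, and we do not claim that tiers help for every small quota.

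## 2 The model

### 2.1 The game

There are $n$ students and $n$ schools with one seat each. Students have independent *positions*, uniform in $[0,1]$. Each submits a list of at most $\ell$ distinct schools. Students are served by increasing position, and each takes the first vacant school of her list, if there is one. This is the outcome of deferred acceptance when schools share one ranking. A student has utility $1$ if matched and $0$ otherwise.

Fix $\theta\in[0,1]$ and put $\beta=1-\theta$. A student with position $\tau<\beta$ observes $\tau$. The other students are *pooled*: they only learn that $\tau\ge\beta$. A *strategy* is thus a measurable family $(p_\tau)_{\tau\in[0,1]}$ of distributions over lists, constant on $[\beta,1]$.

This is the game of [GMM21] with a uniform type $t$ and the common score $\max(t,\theta)$, when all schools break ties with the same lottery. The type of a tied student then serves only as private randomness.

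The *loss* of a strategy is the expected fraction of unmatched students when everyone plays it. A strategy is an *$\varepsilon$-equilibrium* if, when everyone plays it, no student gains more than $\varepsilon$ ex ante by deviating. An *equilibrium* has $\varepsilon=0$. An *asymptotic equilibrium* is a sequence of $\varepsilon_n$-equilibria with $n\to\infty$ and $\varepsilon_n\to0$. Throughout the proofs, $o(1)$ refers to $n\to\infty$ with $\ell$ and $\theta$ fixed.

### 2.2 The Poisson market

Let $F_\tau$ be the set of schools taken by students with positions below $\tau$.

**Lemma 1.** *Adding one student removes no school from $F_\tau$, and adds at most one.*

*Proof.* Run the two markets in parallel. Once the new student is served, the occupied sets satisfy $F\subseteq F'$ and $|F'\setminus F|\le1$. If the next student takes no school in the first market, or takes one outside $F'$, she does the same in the second. Otherwise she takes the school of $F'\setminus F$ in the first market, and at most one school in the second. In both cases the relation is preserved. ∎

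Given a strategy, the *Poisson market* has $N\sim\mathrm{Poisson}(n)$ students who play it. Consider an additional test student at position $\tau$, with an independent list $S\sim p_\tau$. Define
$$x_j(\tau)=\Pr[j\in F_\tau],\qquad y_j=1-x_j,\qquad f(\tau)=\Pr[S\subseteq F_\tau],\qquad \delta=\int_0^1f,$$
$$\rho_j(\tau)=n\Pr[j\in S],\qquad a_j(\tau)=n\Pr[\text{the test student gets }j].$$
Write $\langle g_j\rangle=\frac1n\sum_jg_j$. For a set $B$ of schools, let $x_B$ be the average of $x_j$ over $B$.

We use two standard facts about Poisson processes [LP17, Chapters 4 and 20]. The Mecke formula says that an expected sum over the points equals the integral, against the intensity, of the expected contribution of an added point. Harris's inequality says that two events preserved by adding points are nonnegatively correlated.

The Mecke formula gives the first identity below, and the rest follows from the definitions:
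$$x_j(\tau)=\int_0^\tau a_j,\qquad \langle a_j\rangle=1-f,\qquad a_j\le\rho_jy_j,\qquad\langle\rho_j\rangle\le\ell.\tag{1}$$
Consequently, for $\tau\le\tau'$,
$$y_j(\tau')\ge y_j(\tau)\exp\Big(-\int_\tau^{\tau'}\rho_j\Big),\qquad \langle y_j(\tau)\rangle=1-\tau+\int_0^\tau f.\tag{2}$$
By Jensen's inequality,
$$\delta=\langle y_j(1)\rangle\ge e^{-\ell}.\tag{3}$$

We will often discard a set $D$ of schools. Put $d=\frac1n\sum_{j\in D}a_j$. If all schools of $S\setminus D$ are full, the test student is unmatched or is assigned to $D$. Lemma 1 and Harris's inequality therefore give
$$\mathbb E\prod_{j\in S\setminus D}x_j(\tau)\le f(\tau)+d(\tau),\qquad\int_0^1d\le\frac{|D|}n.\tag{4}$$

**Lemma 2.** *The following estimates are uniform over strategies.*

*(a) Let $\hat f(\tau)$ be the probability that a student at position $\tau$ is unmatched in the $n$-student game. Then $\int_0^1|f-\hat f|=O(n^{-1/2})$. In particular, the loss is $\delta+o(1)$.*

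*(b) Let $B_1,\dots,B_k$, with $k\le\ell$, be sets of at least $n^{2/3}$ schools. Suppose that a student at position $\tau$ lists an independent uniform school from each set, deleting repetitions. She is unmatched with probability $\prod_ix_{B_i}(\tau)+O(\ell n^{-1/6})$, both in the game and in the Poisson market.*

*Proof.* Draw the opponents in both markets from one i.i.d. sequence.

(a) Let $\varphi(k)$ be the ex ante probability of being unmatched against $k$ opponents. By the monotonicity in Lemma 1, $\int|f-\hat f|\le\mathbb E|\varphi(N)-\varphi(n-1)|$. The expected number of unmatched students among $k+1$ is $(k+1)\varphi(k)$, and it grows by at most one per added student. Hence $0\le\varphi(k')-\varphi(k)\le(k'-k)/(k'+1)$ for $k\le k'$. The integral is thus at most $\mathbb E|N-n+1|/n$.

(b) Let $Q_k=|F_\tau\cap B|$ when there are $k$ opponents. By Lemma 1, replacing one opponent changes $Q_k$ by at most one. The Efron–Stein inequality gives $\operatorname{Var}Q_{n-1}\le n$. Also $|Q_N-Q_{n-1}|\le|N-n+1|$. So both variables are within $O(\sqrt n)$, in $L^1$, of $\mathbb EQ_N=|B|x_B(\tau)$. The claim follows because the probability of being unmatched is $\mathbb E\prod_i|F_\tau\cap B_i|/|B_i|$. ∎

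## 3 Motivating examples

### 3.1 Uniform lists

In the *uniform strategy*, every student lists $\ell$ distinct random schools in random order. Let $\xi$ be the solution of
$$\xi'=1-\xi^\ell,\qquad\xi(0)=0.$$

**Theorem 1.** *For every $\theta$, the uniform strategy is an equilibrium. Its loss tends to $1-\xi(1)$, which is asymptotic to $(\ln2)/\ell$ as $\ell\to\infty$. Every asymptotic equilibrium has loss at most $1/\ell+o(1)$.*

*Proof.* Against uniform lists, all lists of length $\ell$ are equally good, and shorter lists are no better. All $x_j$ equal one function $x$. Since $\ell$ independent draws are distinct with probability $1-o(1)$, Lemma 2(b) and (1) give $x'=1-x^\ell+o(1)$. By Grönwall's inequality, $x\to\xi$ uniformly.

Put $w=1-\xi(1)$. From $\int_0^{1-w}dx/(1-x^\ell)=1$ we get
$$\ell w=(1-w)\sum_{k\ge1}\frac{(1-w)^{k\ell}}{k+1/\ell}.$$
This implies $\ell w\le-\ln(1-e^{-\ell w})$, so $\ell w\le\ln2$. Every limit point $c$ of $\ell w$ then satisfies $c=-\ln(1-e^{-c})$, that is, $c=\ln2$.

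In an asymptotic equilibrium, a student can deviate to $\ell$ uniform draws. As $\langle x_j(\tau)\rangle\le\min(\tau,1-\delta)$, Lemma 2 gives
$$\delta\le\int_0^1\min(\tau,1-\delta)^\ell\,d\tau+o(1)\le(1-\delta)^\ell(1/\ell+\delta)+o(1).$$
If $\delta\ge1/\ell$, the right side is at most $2\delta/e+o(1)$, which is impossible for large $n$. ∎

We will use the vacancy rate $v=1-\xi(\beta)$ at the moment the first pooled student is served. Since $v=\theta+\int_0^\beta\xi^\ell$ and $\xi(\tau)\le\tau$,
$$\theta\le v\le\theta+e^{-\theta\ell}.\tag{5}$$

### 3.2 Two tiers

This example is informal. Take $\ell=2$, and suppose that everyone lists a random school from a first tier, followed by a random school from a second tier. Let $X_1(\tau)$ and $X_2(\tau)$ be the occupancy rates of the tiers.

A student who knows $\tau$ fails with probability $X_1X_2$. Unless the rates are equal, she does better by applying twice to the emptier tier.

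A student who knows nothing fails with probability $\int X_1X_2$. Suppose the tier sizes make $\int X_1^2=\int X_2^2$. By the Cauchy–Schwarz inequality, applying once to each tier is then better than applying twice to either. The second tier fills later but faster, so the two tiers protect her against different lottery outcomes.

## 4 Existence of a tiered equilibrium

In this section $\theta>0$.

### 4.1 Tiered strategies

**Definition (tiered strategy).** Let $m_1,\dots,m_\ell>0$ sum to $1$. Partition the schools into tiers $B_1,\dots,B_\ell$ with $|B_i|/n\to m_i$. Students who are not pooled use uniform lists. A pooled student lists one independent uniform school from each of $B_1,\dots,B_\ell$, in this order.

At position $\beta$, every school has vacancy probability $v+o(1)$. After $\beta$, Lemma 2(b) applied to the prefixes of the list gives
$$\frac{|B_i|}n\,x_{B_i}'=(1-x_{B_i})\prod_{k<i}x_{B_k}+o(1).$$
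By Grönwall's inequality, $x_{B_i}(\beta+\sigma)$ converges uniformly to the solution $X_i(\sigma)$ of the limit system. This solution is given, for all $\sigma\ge0$, by
$$G_0(\sigma)=\sigma,\qquad Y_i=1-X_i=v\,e^{-G_{i-1}/m_i},\qquad G_i=G_{i-1}-m_i(v-Y_i).\tag{6}$$
Indeed, (6) gives $G_i(0)=0$ and $G_i'=X_1\cdots X_i$. Thus $G_i$ is the mass of pooled students rejected so far by the first $i$ tiers.

Put $h=\prod_iX_i$ and $\gamma=G_\ell(\theta)=\int_0^\theta h$. The loss tends to
$$v-\theta+\gamma=\sum_im_iY_i(\theta).\tag{7}$$

We extend (6) to the closed simplex by setting $Y_i=0$ when $m_i=0$ and $\sigma>0$. By induction on $i$, for each $\sigma>0$ the quantities $X_i(\sigma)$ and $G_i(\sigma)$ are positive and continuous in $m$.

**Lemma 3.** *Let $W_1,\dots,W_\ell$ be continuous nonnegative functions on the simplex, with $W_i(m)=0$ if and only if $m_i=0$. Then they are all equal at some $m$ with positive coordinates.*

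*Proof.* The sets $K_i=\{m:W_i(m)=\max_kW_k(m)\}$ are closed. Every $m$ belongs to some $K_i$ with $m_i>0$. This is the hypothesis of the Knaster–Kuratowski–Mazurkiewicz lemma, so the sets have a common point. At that point all $W_i$ equal their positive maximum. ∎

### 4.2 Existence theorem

We measure the marginal value of an application to tier $i$ by
$$V_i(m)=\int_0^\theta h\ln(1/X_i).$$
The integrand lies in $[0,1]$, so $V_i$ is continuous by dominated convergence. It vanishes exactly when $m_i=0$. By Lemma 3 there is a positive vector $m$ with $V_1=\dots=V_\ell$. We call such a vector *balanced*.

**Theorem 2.** *Let $\theta>0$ and $\ell\ge1$. If $m$ is balanced, then $m_1>\dots>m_\ell$, and the tiered strategy is an exact equilibrium for all sufficiently large $n$.*

*Proof.* For $\sigma>0$ we have $G_i<G_{i-1}$. If $m_{i+1}\ge m_i$, then $X_{i+1}<X_i$ and hence $V_{i+1}>V_i$. So the sizes decrease strictly.

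A student who is not pooled is preceded only by uniform lists, so her own uniform list is optimal.

Consider a pooled student. We may assume that she lists $\ell$ schools, $k_i$ of them in tier $i$. By symmetry, her probability of being unmatched depends only on $k=(k_1,\dots,k_\ell)$. By Lemma 2(b), it tends to $\theta^{-1}\int_0^\theta\prod_iX_i^{k_i}$. With $g=\sum_i(k_i-1)\ln X_i$,
$$\int_0^\theta\prod_iX_i^{k_i}=\int_0^\theta he^g\ \ge\ \int_0^\theta h(1+g)=\gamma-\sum_i(k_i-1)V_i=\gamma.$$

Equality requires $g=0$ on $(0,\theta)$, and hence on $(0,\infty)$, where $g$ is real analytic. As $\sigma\to\infty$ we have $G_{i-1}=\sigma-O(1)$, so $\ln(1/X_i)=\Theta(e^{-\sigma/m_i})$. The $m_i$ are distinct, so these functions are linearly independent. Equality therefore holds only for $k=(1,\dots,1)$.

There are finitely many vectors $k$, so $(1,\dots,1)$ is also the unique best one for all large $n$. ∎

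### 4.3 Loss of the tiered equilibrium

**Lemma 4.** *Fix positive sizes $m$ and $\sigma\in(0,1]$. Put $r_i=G_{i-1}(\sigma)/m_i$ and $z_i=\ln(1/G_i(\sigma))$. If $R:\mathbb R\to[1,\infty)$ is nonincreasing and $1+r_i\le R(z_{i-1})$ for all $i$, then*
$$v\ell\le\int_{-1}^{z_\ell}R.$$

*Proof.* We use the inequality
$$\frac{1-e^{-r}}r\ge\frac1{1+r}\qquad(r>0).\tag{8}$$
By (6), $G_i/G_{i-1}=1-v(1-e^{-r_i})/r_i$. Hence $z_i-z_{i-1}\ge v/R(z_{i-1})$. The interval starting at $z_{i-1}$ with length $v/R(z_{i-1})$ has length at most $1$, so $R(z-1)\ge R(z_{i-1})$ on it. Therefore $\int_{z_{i-1}}^{z_i}R(z-1)\,dz\ge v$. Sum over $i$ and use $z_0\ge0$. ∎

**Theorem 3.** *For every $\theta>0$ and $\ell\ge1$, the limiting loss of a balanced tiered strategy is less than $150\exp(-\sqrt{2\theta\ell/3})$.*

*Proof.* Put $Z=\ln(1/\gamma)$. Since $\ln(1/X_i)\ge Y_i\ge Y_i(\theta)$ on $(0,\theta]$, equation (7) shows that the common value of the $V_i$ is
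$$\sum_im_iV_i\ge\gamma\sum_im_iY_i(\theta)\ge\gamma^2.$$
Choose $\sigma\in(0,\theta)$ with $G_\ell(\sigma)=\gamma^4/4$, and use the notation of Lemma 4. We have $h\ln(1/X_i)\le h\ln(1/h)\le\sqrt h$. By Cauchy–Schwarz, $\int_0^\sigma\sqrt h\le\gamma^2/2$. Hence, for every $i$,
$$\int_\sigma^\theta h\ln(1/X_i)\ge\gamma^2/2.$$

We bound this integral from above in two ways. First, it is at most $\gamma\ln(1/X_i(\sigma))$. Thus
$$e^{-r_i}\ge Y_i(\sigma)\ge1-e^{-\gamma/2}\ge\gamma/4,$$
and $r_i\le Z+2$.

Second,
$$h\ln(1/X_i)\le G_{i-1}'X_i\ln(1/X_i)\le G_{i-1}'Y_i=-m_iY_i'.$$
So the integral is at most $m_ie^{-r_i}=e^{-z_{i-1}}/(r_ie^{r_i})$. This gives $r_ie^{r_i}\le2e^{2Z-z_{i-1}}$, and hence $r_i\le1+(2Z-z_{i-1})_+$.

Apply Lemma 4 with $R(z)=3+\min\{Z,(2Z-z)_+\}$. Since $z_\ell\le4Z+2$,
$$\theta\ell\le v\ell\le\tfrac32Z^2+13Z+9\le\tfrac32(Z+5)^2.$$
Therefore $\gamma\le e^5e^{-\sqrt{2\theta\ell/3}}$. By (5), $v-\theta\le e^{-\theta\ell}\le e^{1/6}e^{-\sqrt{2\theta\ell/3}}$. We conclude with (7) and $e^5+e^{1/6}<150$. ∎

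## 5 Convergence theorem

We now show that students who know their scores cannot sustain a hierarchy. No assumption is made on the form of the lists.

**Theorem 4.** *Fix $\ell\ge1$ and $\theta\in[0,1]$. In every asymptotic equilibrium,*
$$\sup_{\tau\le\beta}\big\langle|x_j(\tau)-\xi(\tau)|\big\rangle\to0\qquad\text{and}\qquad\int_0^\beta|f-\xi^\ell|\to0.$$
*In particular, if $\theta=0$, the loss tends to $1-\xi(1)$.*

*Proof.* Let $\kappa(\tau)$ be the $\lceil n^{2/3}\rceil$-th smallest of the numbers $x_j(\tau)$. This function is continuous and nondecreasing, with $\kappa(0)=0$.

A student at $\tau<\beta$ can make $\ell$ draws among the $\lceil n^{2/3}\rceil$ schools with the smallest $x_j(\tau)$. Consider the deviation that does so exactly at the positions where this helps. Lemma 2 gives
$$\int_0^\beta(f-\kappa^\ell)_+=o(1).\tag{9}$$

*Few schools lag behind $\kappa$.* Put $\eta=n^{-1/6}$. Let $D$ be the set of schools with $x_j(\tau)<\kappa(\tau)-\eta$ for some $\tau$. For such $j$ and $\tau$, put $k=\lfloor\kappa(\tau)/\eta\rfloor\ge1$, and let $\tau_k$ be the first position where $\kappa=k\eta$. Then
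$$x_j(\tau_k)\le x_j(\tau)<k\eta=\kappa(\tau_k).$$
Each of the at most $1/\eta$ values of $k$ accounts for at most $n^{2/3}$ schools. Hence $|D|\le n^{5/6}$.

Put $\kappa_-=(\kappa-\eta)_+$ and $\Pi=\prod_{j\in S\setminus D}x_j(\tau)$. We always have $\Pi\ge\kappa_-^\ell$, and $\mathbb E\Pi\le f+d$ by (4). Together with (9), this gives
$$\int_0^\beta|f-\kappa^\ell|=o(1),\qquad\int_0^\beta\mathbb E\big[\Pi-\kappa_-^\ell\big]=o(1).\tag{10}$$

*The function $\kappa$ does not stay near zero.* Fix $\varepsilon\in(0,1)$ and let $\tau_0=\sup\{\tau\le\beta:\kappa(\tau)\le\varepsilon\}$. Define
$$\Phi_i=\int_0^{\tau_0}\Pr[\text{none of the first $i$ entries of $S$ is vacant at }\tau]\,d\tau.$$
Then $\Phi_0=\tau_0$, and $\Phi_\ell\le\varepsilon^\ell+o(1)$ by (9).

Let $c=\Phi_i/2$. Split $\Phi_i=\Phi'+\Phi''$, where $\Phi''$ counts the cases in which $S$ has an $(i+1)$-st entry $j$ and $x_j(\tau)\le c$. By Harris's inequality, the cases counted by $\Phi'$ contribute at least $c\Phi'$ to $\Phi_{i+1}$. Since $\int a_j\mathbf 1[x_j\le c]\le c$ for every $j$, the other cases contribute at least $(\Phi''-c)_+\ge c(\Phi''-c)$. Thus
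$$\Phi_{i+1}\ge c(\Phi_i-c)=\Phi_i^2/4.$$
Iterating gives $\tau_0\le4\varepsilon^{\ell/2^\ell}+o(1)$.

*Few schools run ahead of $\kappa$.* Call $j$ *crowded* at $\tau$ if $x_j(\tau)>\kappa(\tau)+\varepsilon$. If $\tau_0<\tau<\beta$ and $S\setminus D$ contains a crowded school, then for large $n$
$$\Pi-\kappa_-^\ell\ge\varepsilon(\varepsilon-\eta)^{\ell-1}.$$
By (10), such pairs $(\tau,S)$ have total mass $o(1)$.

Since $\kappa$ is nondecreasing,
$$(x_j(\tau)-\kappa(\tau)-\varepsilon)_+\le\int_0^\tau a_j(s)\,\mathbf 1[j\text{ is crowded at }s]\,ds.$$
For $\tau\le\beta$, the average of the right side over $j$ is at most $\tau_0+|D|/n+o(1)$. In the other direction, $\langle(\kappa-x_j)_+\rangle\le\eta+|D|/n$. Letting $n\to\infty$ and then $\varepsilon\to0$, we obtain
$$\sup_{\tau\le\beta}\langle|x_j(\tau)-\kappa(\tau)|\rangle\to0.$$

By (1) and (10), it follows that $\kappa(\tau)=\int_0^\tau(1-\kappa^\ell)+o(1)$ uniformly on $[0,\beta]$. Grönwall's inequality gives $\kappa\to\xi$ uniformly there, which proves the theorem. ∎

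It matters that students know their scores rather than their exact ranks. If ranks were known, the student of rank $i$ could apply to school $i$, and everyone would be matched.

## 6 Optimal strategies without incentives

### 6.1 Some students are pooled

Assume $\theta>0$ and $\ell\ge3$. On $[\beta,1]$, each $\rho_j$ is constant and $f$ is nondecreasing. In this subsection and in Section 7, $\rho_j$ denotes this constant and $S$ denotes the list of a pooled student.

Given a set $D$ of $o(n)$ schools, define for $\tau\ge\beta$
$$M(\tau)=\mathbb E\sum_{j\in S\setminus D}y_j(\tau)=\frac1n\sum_{j\notin D}\rho_jy_j(\tau),\qquad J(\tau)=\{j\notin D:y_j(\tau)\ge\ell^{-2}\}.$$
Thus $M\le\ell$ is the expected number of vacant schools outside $D$ on a pooled list.

By (1), the schools with $y_j<\ell^{-2}$ contribute at most $1/\ell$ to $\langle a_j\rangle$. Moreover $y_j(\tau_1)\ge\int_{\tau_1}^1a_j$. Hence, for $\tau,\tau_1\ge\beta$,
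$$\frac1n\sum_{j\in J(\tau)}a_j(\tau)\ge1-f(\tau)-d(\tau)-\frac1\ell,\qquad M(\tau_1)\ge\int_{\tau_1}^1\frac1n\sum_{j\in J(\tau)}\rho_ja_j(\tau)\,d\tau.\tag{11}$$
Both of our lower bounds use (11). The idea is that a school which is often vacant late, yet almost surely full at the end, must be on many lists.

**Lemma 5.** *For any sequence of strategies, if $\ell^3\delta\le u\le\theta$, then*
$$M(1-u)\ge\frac12\Big(1-\frac2\ell\Big)\ln^2\frac u{\ell^3\delta}-1-o(1).$$

*Proof.* For $s\in[\ell^3\delta,u]$, put $L(s)=\ln(s/(\ell^3\delta))$. By (3), $0\le L(s)\le\ell$ and $L(s)/s\le e^\ell$. Monotonicity of $f$ gives $f(1-s)\le\delta/s\le1/\ell$.

Let $j\in J(1-s)$. If $y_j(1)\le\ell\delta/s$, then (2) gives $\rho_js\ge L(s)$. Hence in all cases
$$\rho_j\ge\frac{L(s)}s\Big(1-\frac{s\,y_j(1)}{\ell\delta}\Big)\ge\frac{L(s)}s-\frac{y_j(1)}\delta.$$
Insert this in (11), keeping only the positions $1-s$ with $s\in[\ell^3\delta,u]$. The first term contributes at least $(1-2/\ell)\int L(s)\,ds/s-o(1)$. The second removes at most $\langle y_j(1)\rangle/\delta=1$, because $\int_0^1a_j\le1$. ∎

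**Theorem 5.** *Let $\theta>0$ and $\ell\ge1$. Every sequence of strategies has loss at least $\frac\theta{21}\ell^{-3}e^{-\sqrt{2\ell}}-o(1)$. For all large $n$, some strategy has loss at most $21\ell\,e^{-\sqrt{2\ell}}$.*

*Proof.* For $\ell\le2$, the lower bound follows from (3). It is also clear if $\ell^3\delta>\theta$. Otherwise, apply Lemma 5 with $D=\emptyset$ and $u=\theta$. Since $M\le\ell$,
$$\ln^2\frac\theta{\ell^3\delta}\le\frac{2\ell(\ell+1)}{\ell-2}+o(1)\le2\ell+18+o(1)\le(\sqrt{2\ell}+3)^2$$
for large $n$. This proves the lower bound, as $e^3<21$.

For the upper bound, let every student use tiered lists, whatever she knows. The analysis of Section 4 applies with $\theta=v=1$. Choose $m$ by Lemma 3 with $W_i=m_iY_i(1)$. By (7), the limiting loss $\gamma=e^{-Z}$ satisfies $m_iY_i(1)=\gamma/\ell$ for all $i$.

In the notation of Lemma 4 with $\sigma=1$, this reads $r_ie^{r_i}=\ell e^{Z-z_{i-1}}$. We may therefore take $R(z)=2+(Z+\ln\ell-z)_+$. Since $z_\ell=Z$, the lemma gives $\ell\le\frac12(Z+\ln\ell+3)^2$, that is, $\gamma\le e^3\ell e^{-\sqrt{2\ell}}$. ∎

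### 6.2 All students know their scores

**Theorem 6.** *Let $\theta=0$ and $\ell\ge1$. Every sequence of strategies has loss at least $e^{-\ell}-o(1)$. For all large $n$, some strategy has loss at most $8\ell^2e^{-\ell}$.*

*Proof.* The lower bound is (3).

Fix a large integer $K$. Split the positions into $K$ equal intervals and the schools into $K$ nearly equal groups. A student in interval $k\le K-\ell+1$ lists one uniform school from each of the groups $k,\dots,k+\ell-1$, in this order. The remaining students list nothing.

Let $n\to\infty$, and measure masses in units of $1/K$. In a given interval, let $w_i$ be the initial vacancy rate of the $i$-th listed group, and let $\phi_i$ be the mass of students who reach that group. The computation leading to (6) gives
$$\phi_1=1,\qquad\phi_{i+1}=\phi_i-w_i(1-e^{-\phi_i}).$$
For the next interval, $w_{i-1}$ is replaced by $w_ie^{-\phi_i}$, and $w_\ell=1$. Here $w_0$ records the vacancy rate of the group that has just left the lists.

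The outflow $\phi_{i+1}$ increases with $\phi_i$ and decreases with $w_i$. Hence the update preserves the coordinatewise order on $w$. Starting from $(1,\dots,1)$, the vectors $w$ therefore decrease to a fixed point. As $K\to\infty$, the loss tends to the value of $\phi_{\ell+1}$ at this fixed point.

At the fixed point, $\phi_i-\phi_{i+1}=w_i-w_{i-1}$. Summing gives $\phi_i-\phi_{\ell+1}=1-w_{i-1}$. In particular,
$$\phi_{\ell+1}=w_0=\exp\Big(-\sum_{i\le\ell}\phi_i\Big)\ge e^{-\ell}.$$
Moreover,
$$\phi_{i+1}=\int_0^{\phi_i}(1-w_ie^{-s})\,ds\le\phi_i(1-w_{i-1})\le\phi_i^2.$$
Thus $\phi_{\ell+1-k}\ge\exp(-\ell2^{-k})$, and
$$\sum_{i\le\ell}\phi_i\ge\ell-\sum_{k\ge1}\min(1,\ell2^{-k})\ge\ell-\log_2\ell-2.$$
It follows that $\phi_{\ell+1}<8\ell^2e^{-\ell}$. ∎

## 7 Optimality of the tiered equilibrium

**Theorem 7.** *For every $\theta>0$ there is $\ell_0$ such that, for $\ell\ge\ell_0$, every asymptotic equilibrium has loss at least $\ell^{-10}\exp(-\sqrt{2\theta\ell/3})-o(1)$.*

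The proof shows that incentives force the market to close abruptly. Up to powers of $\ell$, the chance of admission falls from near $1$ to near $0$ within a window of width $\delta^2$, and almost every school is then vacant with probability at most $\delta$. Lemma 5 integrates over the scales from $\delta$ to $1$. We can now integrate from $\delta^2$ to $1$, with a larger integrand, and this produces the factor $3$.

*Proof.* Throughout, $\ell$ is large in terms of $\theta$, and $n$ is large. By (3), any $o(1)$ term is eventually smaller than $\delta^2$.

Put $Z=\ln(1/\delta)$ and $\gamma=\int_\beta^1f$. We may restrict attention to those $n$ for which $Z\ge\sqrt{2\theta\ell/3}$. Theorem 5 gives $Z\le2\sqrt\ell$. By Theorem 4 and (5), $\delta-\gamma\le e^{-\theta\ell}+o(1)$. Hence
$$\delta/2\le\gamma\le\delta.$$

**Step 1: discarding exceptional schools.** The nondecreasing functions from $[0,1]$ to $[0,1]$ form a totally bounded subset of $L^1$. We can therefore partition the schools into at most $n^{1/6}$ classes, so that within each class the functions $x_j$ are at $L^1$-distance $o(1)$, uniformly over classes.

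Let $D$ contain all classes with fewer than $n^{2/3}$ members. By Theorem 4 and Markov's inequality, we can add $o(n)$ schools to $D$ so that $y_j(\beta)\le v+o(1)$ uniformly over $j\notin D$. Then $|D|=o(n)$, and by (5)
$$M(\beta)\le\ell(v+o(1))\le\theta\ell+1.\tag{12}$$

For a multiset $T$ of at most $\ell$ schools outside $D$, put $C(T)=\int_\beta^1\prod_{j\in T}x_j$. A pooled student can list an independent uniform school from the class of each member of $T$. By Lemma 2 and the equilibrium condition,
$$C(T)\ge\gamma-o(1)\qquad\text{uniformly in }T.\tag{13}$$
On the other hand, (4) gives $\mathbb E\,C(S\setminus D)\le\gamma+o(1)$. Hence $C(S\setminus D)=\gamma+o(1)$ with probability $1-o(1)$.

**Step 2: choosing one list.** Put $u=\ell^{-5}$. We claim that some realization $T$ of $S\setminus D$ has the following three properties.

- (i) $C(T)=\gamma+o(1)$.
- (ii) Some $i\in T$ satisfies $y_i(1-s)\le\ell^3(s+\delta)$ for all $s\in[0,1]$.
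- (iii) $\sum_{j\in T}y_j(1-u)\ge2Z+1$.

Property (i) fails with probability $o(1)$.

For (ii), consider the $O(Z)$ distinct values $s_k=\min(1,2^k\delta)$ with $k\ge0$. Call $j$ *bad* if $y_j(1-s_k)>\ell^3s_k/2$ for some $k$. By (2), $\langle y_j(1-s_k)\rangle\le2s_k$, so the fraction of bad schools is $O(Z/\ell^3)$. Every other school satisfies the inequality in (ii), because the least $s_k\ge s$ is at most $2(s+\delta)$.

A pooled student whose list violates (ii) is therefore unmatched, or assigned to a bad school, or assigned to $D$. So (ii) fails with probability at most
$$\theta^{-1}\big(\delta+O(Z/\ell^3)+o(1)\big)\le\ell^{-2}.$$

The sum in (iii) is at most $\ell$. By Lemma 5, its expectation is at least
$$\tfrac12(1-2/\ell)(Z-8\ln\ell)^2-1-o(1)\ge2Z+2.$$
So (iii) holds with probability at least $1/\ell$, and the claim follows.

**Step 3: the market closes abruptly.** Fix such $T$ and $i$. Define
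$$h=\prod_{j\in T}x_j,\qquad h^-=\prod_{j\in T\setminus\{i\}}x_j,\qquad V=\max_{k\notin D}\int_\beta^1hy_k.$$
By (13) and (i), replacing $i$ with any $k\notin D$ lowers $C(T)$ by at most $o(1)$. That is, $\int_\beta^1h^-y_k\le\int_\beta^1h^-y_i+o(1)$. Since $h\le h^-$,
$$V\le\int_\beta^1h^-y_i+o(1).\tag{14}$$

Since $1-h\le\sum_{k\in T}y_k$, we also have $\int_\beta^1h(1-h)\le\ell V$. The function $h$ is nondecreasing, so there is $\tau_0\in[\beta,1]$ with $h<1/2$ on $[\beta,\tau_0)$ and $h\ge1/2$ on $(\tau_0,1]$. Then
$$\int_\beta^{\tau_0}h+\int_{\tau_0}^1(1-h)\le2\ell V,\qquad1-\tau_0\le2C(T)\le3\delta<u.\tag{15}$$

We split the integral in (14) into three parts.

- On $[\beta,1-u]$, property (iii) gives $h^-\le\exp(-\sum_{j\in T\setminus\{i\}}y_j(1-u))\le\delta^2$. This part is at most $\delta^2$.
- On $[1-u,\tau_0]$, property (ii) gives $y_i\le2\ell^{-2}$, so $h^-\le2h$. By (15), this part is at most $4\ell^{-2}\cdot2\ell V\le V/2$.
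- On $[\tau_0,1]$, property (ii) gives $y_i\le4\ell^3\delta$. This part is at most $12\ell^3\delta^2$.

Hence $V\le27\ell^3\delta^2$.

Put $\tau_*=1-\gamma$. By (15) and (i), $|\tau_0-\tau_*|\le2\ell V+o(1)$. For $k\notin D$ we have $\int_{\tau_0}^1y_k\le2V$, because $h\ge1/2$ on that interval. Therefore
$$\int_{\tau_*}^1y_k\le\omega:=\ell^5\delta^2\qquad\text{for every }k\notin D.\tag{16}$$

**Step 4: counting applications.** By the definition of $\gamma$, then (1) and (16),
$$\int_\beta^{\tau_*}f=\int_{\tau_*}^1(1-f)\le\frac1n\sum_{j\notin D}\rho_j\int_{\tau_*}^1y_j+\frac{|D|}n\le2\ell\omega.$$
Put $s_0=\ell^4\omega=\ell^9\delta^2$, so that $s_0<\gamma<\theta/2$. For $s\in[s_0,\theta/2]$ we have $\tau_*-s\ge\beta$, and monotonicity gives
$$f(\tau_*-s)\le2\ell\omega/s\le1/\ell.$$

For $j\notin D$, inequalities (16), (2) and (8) give
$$\omega\ge y_j(\tau_*)\int_0^\gamma e^{-\rho_jt}\,dt\ge\frac{y_j(\tau_*)}{1/\gamma+\rho_j}.$$
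Now let $j\in J(\tau_*-s)$ and put $r=\rho_js$. Using (2) again,
$$\ell^{-2}\le y_j(\tau_*-s)\le e^ry_j(\tau_*)\le\frac{e^r(1+r)\,\omega}{\min(\gamma,s)}.$$
Define $L(s)=\ln(\min(\gamma,s)/s_0)$, which lies in $[0,\ell]$. If $r<L(s)$, the right side would be less than $(1+\ell)\ell^{-4}<\ell^{-2}$. Hence $\rho_j\ge L(s)/s$.

Insert this in (11), and put $\Lambda=\ln(\gamma/s_0)$. As $L(s)/s$ is bounded independently of $n$, the term $d$ contributes $o(1)$. We obtain
$$M(\beta)\ge\Big(1-\frac2\ell\Big)\int_{s_0}^{\theta/2}\frac{L(s)}s\,ds-o(1)=\Big(1-\frac2\ell\Big)\Big(\frac{\Lambda^2}2+\Lambda\ln\frac\theta{2\gamma}\Big)-o(1).$$

We have $Z-9\ln\ell-\ln2\le\Lambda\le Z-9\ln\ell$. Hence $\ln(\theta/(2\gamma))\ge Z-\ln(2/\theta)\ge\Lambda$. Comparing with (12) gives $\frac32\Lambda^2\le\theta\ell+O(1)$. Therefore
$$Z\le\sqrt{2\theta\ell/3}+10\ln\ell,$$
and the theorem follows from Lemma 2(a). ∎

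## 8 Conclusion and open questions

We determined, to leading order, how much a self-enforcing convention can achieve in a large balanced market of identical one-seat schools. With known scores it achieves nothing. With a pooled bottom fraction $\theta>0$, reaching a loss $\delta\to0$ takes a quota asymptotic to $\frac3{2\theta}\ln^2(1/\delta)$ in the best symmetric equilibrium, against $\frac12\ln^2(1/\delta)$ without incentives. Several questions remain.

- **Small quotas.** What is the least $\ell$ for which some equilibrium beats uniform lists in the limit? Our bounds are not designed for small $\ell$.
- **Growing quotas and capacities.** Theorem 4 fixes $\ell$ and gives each school one seat. How fast must either grow with $n$ before a few safety schools matter to students who know their scores?
- **Noisy scores.** What is the best equilibrium when every student observes her score with a small continuous error?
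- **Selection.** Uniform lists remain an equilibrium when $\theta>0$. Do natural year-to-year dynamics lead from them to tiers?

## References

[Arn23] N. Arnosti. Lottery design for school choice. *Management Science* 69, 2023.

[AS25] S. N. Ali and R. I. Shorrer. Hedging when applying: simultaneous search with correlation. *American Economic Review* 115, 2025.

[BK90] A. Z. Broder and A. R. Karlin. Multilevel adaptive hashing. *SODA*, 1990.

[BST17] H. Beyhaghi, D. Saban and É. Tardos. Effect of selfish choices in deferred acceptance with short lists. arXiv:1701.00849, 2017.

[FKK24] M. Farach-Colton, A. Krapivin and W. Kuszmaul. Optimal bounds for open addressing without reordering. *FOCS*, 2024. arXiv:2501.02305.

[FPSS05] D. Fotakis, R. Pagh, P. Sanders and P. Spirakis. Space efficient hash tables with worst case constant access time. *Theory of Computing Systems* 38, 2005.

[GK09] M. Galenianos and P. Kircher. Directed search with multiple job applications. *Journal of Economic Theory* 144, 2009.

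[GMM21] H. Gimbert, C. Mathieu and S. Mauras. Constrained school choice with incomplete information. arXiv:2109.09089, 2021.

[KHK09] Y. Kanizo, D. Hay and I. Keslassy. Optimal fast hashing. *INFOCOM*, 2009.

[LP17] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[NW26] P. Naghizadeh and J. Wang. The double-edged sword of information: revealed versus hidden lotteries in school choice. arXiv:2609.34074, 2026.
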